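# Short Proofs for Contrast Invariant SNR and Isotonic Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** Weiss, Escande, Bathie and Dong compare images up to local contrast changes by solving an isotonic regression with an accelerated dual method. We give a short proof of their complexity theorem, in which one inequality on upper sets replaces the computations made on particular graphs. As in their work, the method starts from zero and the degree of a vertex is at most a constant times its weight. With unit weights and $m$ edges, a relative accuracy $\eta$ costs $O(m/\eta)$ operations on an alternating chain and $O(m^2/\eta)$ operations on every connected directed acyclic graph satisfying the degree condition. The order $m^2$ is attained for fixed $\eta$. The bound for all graphs was left open in the original paper. We also give short proofs of its two other theorems: mean preservation and, taking the tree of shapes as given, the inclusion of the three contrast models.

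**Keywords** Isotonic regression, accelerated gradient method, upper set, tree of shapes, local contrast change.

## 1 Introduction

Two pictures of one scene may have very different gray levels. To compare an image $u_1$ with a reference $u_0$, Weiss, Escande, Bathie and Dong [1] therefore project $u_0$ onto the set of images obtained from $u_1$ by a change of contrast. The residual defines a contrast invariant signal-to-noise ratio (SNR).

### 1.1 Isotonic regressions

Let $G=(V,E)$ be a connected directed acyclic graph (DAG) with $p$ vertices and $m\ge1$ edges. Define $A\in\mathbb R^{m\times p}$ by $(A\alpha)_{(i,j)}=\alpha_j-\alpha_i$. Given weights $w_i\ge 1$, set $W=\operatorname{diag}(w)$, $n=\sum_i w_i$ and $\|\alpha\|_W^2=\sum_i w_i\alpha_i^2$. The isotonic regression of $\beta\in\mathbb R^p$ is

$$\alpha^\star=\operatorname*{argmin}_{A\alpha\ge0}\ \tfrac12\|\alpha-\beta\|_W^2. \tag{1}$$

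In the most flexible model of [1], the vertices are the connected regions on which $u_1$ is constant. An edge goes from each region to each brighter adjacent one. The weight $w_i$ is the area of region $i$, and $\beta_i$ is the mean of $u_0$ on it. Thus $n$ is the number of pixels and $\|\cdot\|_W$ is the $\ell^2$ norm of images.

### 1.2 Contributions

Our main object is the complexity theorem [1, Theorem 1] for a first order method applied to (1). The difficulty is to control the size of the Lagrange multipliers. We do so by testing them against the indicator of the set of vertices reachable from a given vertex. The resulting estimate holds on every DAG and gives both complexities of that theorem at once.

Indicator functions also give short proofs of [1, Theorems 2 and 3], which we treat in Section 4. We do not revisit the dynamic programming algorithms for chains and polytrees, which [1] adapts from Kolmogorov, Pock and Rolinek [2].

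## 2 Existing approaches

### 2.1 The original analysis

The only earlier proof of the complexity theorem that we know is in [1, Appendices A and B]. It combines two quoted results, the rate of Nesterov's method and a primal-dual inequality. For $W=\mathrm{Id}$ and a dual solution $\lambda^\star$, this bounds the cost by

$$O\left(\frac m\eta\,\frac{\|\lambda^\star\|_2}{\|A^T\lambda^\star\|_2}\right). \tag{2}$$

Two separate computations then show that the ratio in (2) is bounded on an alternating chain and has order $m$ for a step on a directed chain. The authors report that they did not find a universal bound.

### 2.2 Accelerated dual methods

Acceleration is due to Nesterov [3], and Beck and Teboulle [4] proved the $O(1/k)$ rate of the primal iterates. Proposition 1 below is a case of this known theory, which we prove so that nothing is hidden in a citation. Its proof combines the quadratic surrogate of Daubechies, Defrise and De Mol [5] with the test point used by Tseng [6]. Our lower bound uses Nesterov's argument on the growth of supports [7].

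### 2.3 Flows and upper sets

Summing conservation equations over a set of vertices is a basic device in network flows [8], and upper sets are standard in isotonic regression [9]. Recently, Chatterjee and Ghoshal [10] used such sums to obtain min-max formulas on graphs. Their Lemma 1.5 gives an exact penalty threshold, which amounts to a sup-norm bound on the multipliers in terms of the range of the data. A relative accuracy calls instead for a Euclidean bound in terms of the residual $\beta-\alpha^\star$. This is our Lemma 1.

## 3 The first order solver

### 3.1 Definitions

Throughout this section we assume that, for some constant $c\ge1$,

$$\deg(i)\le c\,w_i\quad\text{for all } i\in V, \tag{3}$$

where $\deg(i)$ counts incoming and outgoing edges. Implied constants depend only on $c$. The graph of an image satisfies (3) with $c$ equal to the maximal number of neighbors of a pixel, denoted $c_{\max}$ in [1]. Indeed, each edge at a region comes from one of its pixels and a neighbor of that pixel.

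For $\lambda\in\mathbb R^m$, let $\alpha(\lambda)=\beta-W^{-1}A^T\lambda$. The constraints of (1) are linear, so the Karush-Kuhn-Tucker conditions provide $\lambda^\star$ with

$$\lambda^\star\le0,\qquad \alpha^\star=\alpha(\lambda^\star),\qquad\langle\lambda^\star,A\alpha^\star\rangle=0. \tag{4}$$

The solver is Algorithm 1 of [1], started from zero as in the complexity analysis given there.

**Algorithm 1** Set $\tau=1/(4c)$ and $\lambda^{(-1)}=\lambda^{(0)}=0$. For $k\ge1$, compute

$$\begin{aligned}
\mu^{(k)}&=\lambda^{(k-1)}+\tfrac{k-2}{k+1}\big(\lambda^{(k-1)}-\lambda^{(k-2)}\big),\\
\lambda^{(k)}&=\min\big(\mu^{(k)}+\tau A\alpha(\mu^{(k)}),\,0\big).
\end{aligned}$$

The estimate after $k$ iterations is $\alpha^{(k)}=\alpha(\lambda^{(k)})$, so that $\alpha^{(0)}=\beta$. Since $p\le m+1$, an iteration costs $\Theta(m)$ operations.

**Proposition 1** *For all $k\ge1$,*

$$\|\alpha^{(k)}-\alpha^\star\|_W\le\frac{4\sqrt c}{k+1}\,\|\lambda^\star\|_2 .$$

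The proof is in Appendix A.

### 3.2 Complexity analysis

Call two vertices *comparable* if they are equal or if a directed path leads from one to the other. Set

$$\kappa=\max_{j\in V}\ \sum_{i\text{ comparable to }j}w_i .$$

**Lemma 1 (Size of the multipliers)** *Every $\lambda\le0$ satisfies $\|\lambda\|_2\le\kappa\,\|\beta-\alpha(\lambda)\|_W$.*

*Proof* Let $d=\beta-\alpha(\lambda)$, so that $A^T\lambda=Wd$. Let $U_j$ be the set of vertices reachable from $j$, including $j$. No edge leaves $U_j$, hence $A\mathbb 1_{U_j}\ge0$. Since $G$ is acyclic, $A\mathbb 1_{U_j}$ equals $1$ on every edge ending at $j$. Therefore

$$\sum_{e\text{ ending at }j}|\lambda_e|\ \le\ \langle-\lambda,A\mathbb 1_{U_j}\rangle\ =\ -\sum_{i\in U_j}w_id_i .$$

Square this inequality, sum over $j$ and apply Cauchy-Schwarz:

$$\|\lambda\|_2^2\ \le\ \sum_j\Big(\sum_{i\in U_j}w_id_i\Big)^2\ \le\ \kappa\sum_j\sum_{i\in U_j}w_id_i^2\ \le\ \kappa^2\|d\|_W^2 .$$

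The last step holds because the weights are at least $1$, so each vertex lies in at most $\kappa$ of the sets $U_j$. ∎

**Theorem 1 (Complexity)** *Let $G$ be a connected DAG with weights $w_i\ge1$ satisfying (3), and let $\eta\in(0,1)$. For every $\beta$, Algorithm 1 achieves*

$$\|\alpha^{(k)}-\alpha^\star\|_W\le\eta\,\|\alpha^{(0)}-\alpha^\star\|_W \tag{5}$$

*as soon as $k\ge4\sqrt c\,\kappa/\eta$, hence within $O(\kappa m/\eta)$ operations. Moreover:*

1. *(Simple problems.) If $W=\mathrm{Id}$ and $G$ is a chain whose edges alternate in direction, the cost is $O(m/\eta)$.*
2. *(All problems.) The cost is $O(m^2/\eta)$ if $W=\mathrm{Id}$, and $O(n^2/\eta)$ for general weights.*
3. *(Adversarial problems.) Let $W=\mathrm{Id}$ and let $G$ be the chain $1\to2\to\dots\to p$, with $p\ge4$ even. Let $\beta_i=1$ for $i\le p/2$ and $\beta_i=-1$ otherwise. Then (5) requires $k\ge(1-\eta^2)p/2$, hence $\Omega((1-\eta^2)m^2)$ operations. The ratio in (2) has order $m$, so the bound (2) has order $m^2/\eta$.*

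The proof is in Appendix B. With $\epsilon=\eta^2$, item 2 is the worst case bound $O(n^2/\sqrt\epsilon)$ announced in the abstract of [1], now proved for every image.

### 3.3 Comparison with the existing proof

Item 1 and the last sentence of item 3 are what [1, Appendix B] establishes. The present proof needs no formula for a dual solution, no verification of optimality conditions on an example, and no expansion of $A^T\lambda$ on a particular graph. Its only outside ingredient is (4). It also gives the universal upper bound, and a lower bound on the actual running time. Here as in [1], the factor $1/\eta$ belongs to an upper bound, and we do not claim that the iterates attain it.

The accuracy in [1] is measured in the Euclidean norm and is analyzed for $W=\mathrm{Id}$, where it coincides with (5). For other weights, the Euclidean version follows on replacing $\eta$ by $\eta/\sqrt{\max_i w_i}$.

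## 4 Properties of the models

### 4.1 Mean preservation

**Theorem 2** *Let $B$ be a connected component of a set $\{i\in V:\alpha_i^\star=a\}$. Then*

$$a=\frac{\sum_{i\in B}w_i\beta_i}{\sum_{i\in B}w_i}.$$

This fact is classical [9]. The proof in [1] goes through the multipliers. Appendix C recalls the usual perturbation argument, which avoids them.

### 4.2 Inclusion of the models

Let $u_1$ be an image on a rectangular grid $\Omega$, and write $x\sim y$ when two pixels are 4-adjacent. A *shape* $\omega_i$ is the union of a connected component $C$ of a level set and of its holes, which are certain connected components of $\Omega\setminus C$. Its sign is $s_i=1$ if the level set is $\{u_1\ge t\}$, and $s_i=-1$ if it is $\{u_1<t\}$. Components are taken in 4- or 8-connectivity, with the conventions of Monasse and Guichard [11].

The tree model of [1] is defined from the following representation [11, 12], which we take as given, as [1] does. Ordered by inclusion, the shapes form a tree with root $\Omega$, in which incomparable shapes are disjoint. Let $E_T$ be its set of (parent, child) pairs, and let $\partial\omega_i$ be $\omega_i$ minus its children. The sets $\partial\omega_i$ partition $\Omega$, and $u_1$ belongs to

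$$\mathcal U_{loc1}=\Big\{\sum_i\alpha_i\mathbb 1_{\partial\omega_i}\ :\ s_j(\alpha_j-\alpha_i)\ge0\ \text{ for all }(i,j)\in E_T\Big\}.$$

The two other models are

$$\begin{aligned}
\mathcal U_{glo}&=\{T\circ u_1\ :\ T:\mathbb R\to\mathbb R\text{ nondecreasing}\},\\
\mathcal U_{loc2}&=\{u\ :\ u(x)\le u(y)\text{ whenever }x\sim y\text{ and }u_1(x)\le u_1(y)\}.
\end{aligned}$$

The last formula is equivalent to [1, Definition 4]: when $u_1(x)=u_1(y)$ it applies in both directions, so $u$ is constant on each region of $u_1$. For $u_0\ne0$, the SNR attached to a model $\mathcal U$ is a decreasing function of the distance from $u_0$ to $\mathcal U$, the same function for all three models.

**Theorem 3** *For every $u_1$, we have $\mathcal U_{glo}\subseteq\mathcal U_{loc1}\subseteq\mathcal U_{loc2}$. Consequently $SNR_{glo}\le SNR_{loc1}\le SNR_{loc2}$ for $u_0\neq0$.*

The proof in [1] studies the path in the tree between two adjacent pixels, and asserts that their smallest shapes are nested. This step can fail. If $u_1=\mathbb 1_{\{x\}}-\mathbb 1_{\{y\}}$ for adjacent pixels $x,y$ far from the border, these shapes are $\{x\}$ and $\{y\}$.

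Appendix D avoids paths by treating one shape at a time. It uses the discrete form of a familiar fact, that filling holes creates no new boundary [12], which we prove on the way.

## A Proof of the convergence rate

We prove Proposition 1.

*Proof* The function $\delta(\lambda)=\frac12\|\alpha(\lambda)\|_W^2-\frac12\|\alpha^\star\|_W^2$ is convex, has gradient $-A\alpha(\lambda)$ and vanishes at $\lambda^\star$. For $\lambda\le0$, expanding the square and using (4) gives

$$\delta(\lambda)-\tfrac12\|\alpha(\lambda)-\alpha^\star\|_W^2=\langle\lambda^\star-\lambda,A\alpha^\star\rangle\ge0. \tag{6}$$

By (3), $\|A\alpha\|_2^2\le2\sum_i\deg(i)\alpha_i^2\le2c\|\alpha\|_W^2$. Hence $M=\tau^{-1}\mathrm{Id}-AW^{-1}A^T$ satisfies $0\preceq M\preceq4c\,\mathrm{Id}$. Write $\|z\|_M^2=\langle Mz,z\rangle$.

Fix $k\ge1$ and abbreviate $\lambda=\lambda^{(k)}$, $\mu=\mu^{(k)}$. The point $\lambda$ is the projection of $v=\mu+\tau A\alpha(\mu)$ on the nonpositive orthant, so $\langle v-\lambda,\lambda-\nu\rangle\ge0$ for all $\nu\le0$. Since $(v-\lambda)/\tau=M(\mu-\lambda)+A\alpha(\lambda)$, convexity yields

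$$\delta(\lambda)-\delta(\nu)\le\langle-A\alpha(\lambda),\lambda-\nu\rangle\le\langle M(\mu-\lambda),\lambda-\nu\rangle. \tag{7}$$

Choose $\nu=\frac{k-1}{k+1}\lambda^{(k-1)}+\frac2{k+1}\lambda^\star$, and set $z_l=(l+1)\lambda^{(l)}-(l-1)\lambda^{(l-1)}-2\lambda^\star$ for $l\ge0$. Then

$$\lambda-\nu=\frac{z_k}{k+1},\qquad\mu-\lambda=\frac{z_{k-1}-z_k}{k+1},\qquad\delta(\nu)\le\frac{k-1}{k+1}\,\delta(\lambda^{(k-1)}).$$

Multiply (7) by $(k+1)^2$ and use $2\langle M(z_{k-1}-z_k),z_k\rangle\le\|z_{k-1}\|_M^2-\|z_k\|_M^2$ to get

$$(k+1)^2\delta(\lambda^{(k)})+\tfrac12\|z_k\|_M^2\ \le\ (k^2-1)\,\delta(\lambda^{(k-1)})+\tfrac12\|z_{k-1}\|_M^2 .$$

By (6), $\delta$ is nonnegative at the iterates, so the left side is nonincreasing in $k$. For $k=1$ it is at most $\frac12\|z_0\|_M^2=2\|\lambda^\star\|_M^2\le8c\|\lambda^\star\|_2^2$. Thus $(k+1)^2\delta(\lambda^{(k)})\le8c\|\lambda^\star\|_2^2$, and (6) concludes. ∎

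## B Proof of the complexity theorem

We prove Theorem 1.

*Upper bounds.* Proposition 1 and Lemma 1, applied to $\lambda^\star$, give

$$\|\alpha^{(k)}-\alpha^\star\|_W\le\frac{4\sqrt c\,\kappa}{k+1}\,\|\alpha^{(0)}-\alpha^\star\|_W,$$

which is the first assertion. In item 1, a vertex is comparable only to itself and its neighbors, so $\kappa\le3$. For item 2, we always have $\kappa\le n$. If $W=\mathrm{Id}$, then $n=p\le m+1$. In general, $m\le cn/2$ by (3).

*The adversarial problem.* A feasible $\alpha$ is nondecreasing, so $\langle\alpha,\beta\rangle\le0$ and $\|\alpha-\beta\|_2\ge\|\beta\|_2$. Hence $\alpha^\star=0$.

We have $A\alpha(\mu)=A\beta-AA^T\mu$, where $A\beta$ is supported on the middle edge and $AA^T$ is tridiagonal. By induction, $\lambda^{(k)}$ is supported within distance $k-1$ of the middle edge. So $\alpha^{(k)}$ differs from $\beta$ on at most $2k$ vertices, and

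$$\|\alpha^{(k)}-\alpha^\star\|_2^2\ge p-2k. \tag{8}$$

Since $\|\alpha^{(0)}-\alpha^\star\|_2^2=p$, the accuracy (5) forces $k\ge(1-\eta^2)p/2$.

Finally, $\|A^T\lambda^\star\|_2=\|\beta\|_2=\sqrt p$. Proposition 1 and (8) with $k=\lfloor p/4\rfloor$ give the first inequality below, and Lemma 1 gives the second:

$$\frac p{16\sqrt{2c}}\le\frac{\|\lambda^\star\|_2}{\|A^T\lambda^\star\|_2}\le p .$$

As $p=m+1$, the proof is complete. ∎

## C Proof of mean preservation

We prove Theorem 2.

*Proof* On an edge with exactly one endpoint in $B$, the two values of $\alpha^\star$ differ, so the constraint is strict. Hence $\alpha^\star+t\mathbb 1_B$ is feasible for small $t$ of either sign. The derivative of the objective at $t=0$ must vanish, which reads $\sum_{i\in B}w_i(a-\beta_i)=0$. ∎

## D Proof of the inclusion of the models

We prove Theorem 3.

*Proof* Replacing each $\alpha_i$ by $T(\alpha_i)$, with $T$ nondecreasing, preserves the inequalities defining $\mathcal U_{loc1}$. Since $u_1\in\mathcal U_{loc1}$, the first inclusion follows.

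Now let $u=\sum_i\alpha_i\mathbb 1_{\partial\omega_i}\in\mathcal U_{loc1}$. The shapes containing a given pixel form a chain starting at the root, so telescoping gives

$$u=\alpha_{\mathrm{root}}+\sum_{(i,j)\in E_T}|\alpha_j-\alpha_i|\;s_j\mathbb 1_{\omega_j}.$$

The set $\mathcal U_{loc2}$ is a convex cone containing all constant images. It therefore suffices to show that it contains each $s_j\mathbb 1_{\omega_j}$.

Let $\omega_j$ come from the component $C$ of the level set $X$. Only adjacent pixels $x\in\omega_j$ and $y\notin\omega_j$ need to be checked, and these are adjacent in both connectivities. We have $x\in C$, since a hole containing $x$ would also contain its neighbor $y\notin C$. Then $y\notin X$, since otherwise $y$ would lie in $C$. Thus $x\in X$ and $y\notin X$, which gives $s_j(u_1(x)-u_1(y))>0$. So $u_1$ and $s_j\mathbb 1_{\omega_j}$ put $x$ and $y$ in the same strict order, as required.

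The inequalities between the SNRs follow, because enlarging a set cannot increase its distance to $u_0$. ∎
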